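# Universality of Weighted Point Set Embeddings by Rounding and Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted point set embedding represents an input by finitely many weighted vectors and compares two inputs through a kernel. Uesaka et al. (2025) proved that, for every $c_0$-universal kernel, this similarity uniformly approximates the pointwise mutual information, which is the optimal similarity for the loss of CLIP. Their proof passes through successive approximations in function spaces. In this work, we prove the same theorem by rounding one input to a finite net and solving one linear system. The encoders have a closed form, and rounding is the only source of error. The argument also bounds the number of points independently of the kernel, and it covers normalized points and the combined kernels used in practice. In addition, we derive their two excess risk theorems from a single inequality.

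## 1 Introduction

Multimodal contrastive models such as CLIP (Radford et al., 2021) learn one encoder for each modality, together with a score that compares the outputs. At the population level, the best score is the pointwise mutual information (PMI) of the two inputs (Oord et al., 2018). A basic question about any class of scores is therefore whether it can approximate the PMI.

Uesaka et al. (2025) answered this question for encoders that output weighted point sets. Their main theorem (Theorem 5.1 there and here) states that any accuracy can be reached, uniformly over inputs, while the points stay in a space of fixed dimension. Their proof approximates slices of the PMI by kernel expansions on an entire compact set. It gives neither a formula for the expansions nor a bound on their length.

In this paper, we observe that no such function approximation is needed. Since we choose the image encoder, we may let it output only finitely many points $a_1,\dots,a_M$. The kernel expansion produced by the text encoder is then evaluated only at those points. Prescribing its values there is a linear system with matrix $(k(a_i,a_j))_{i,j}$, and this matrix is invertible.

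We proceed as follows. First, we recall why a uniform approximation of the PMI is useful, and shorten the proof of the excess risk bounds of Uesaka et al. Second, we prove their main theorem under its original hypotheses. The complete argument is in Appendix B.1 and depends on no other result of either paper. Last, we read off a bound on the number of points and an extension to the kernels used in their experiments.

## 2 Related Work

### 2.1 Approximation of the optimal similarity

For inner-product scores, Altabaa and Lafferty (2024, Theorem 3.1) approximated a continuous function of two variables by quantizing both variables and factorizing the resulting matrix. Stuart and Wolf (2026) proved that two-tower CLIP models approximate joint distributions in KL divergence. Li et al. (2026) obtained approximation rates from the spectrum of an operator associated with the PMI. These results concern the ordinary inner product, with a feature dimension that is free to grow.

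For point sets, Yoshida et al. (2026) studied the logarithm of a kernel similarity with positive weights. They approximate the exponential of the PMI by an integral and then apply kernel quadrature, using a Gaussian kernel whose bandwidth is chosen according to the accuracy. The theorem of Uesaka et al. instead concerns an arbitrary fixed $c_0$-universal kernel. To our knowledge, their proof is the only earlier one.

### 2.2 Kernel interpolation

Interpolation by inverting a kernel matrix is classical (Micchelli, 1986). It is also known that $c_0$-universal kernels are strictly positive definite (see Sriperumbudur et al., 2011). We include the short standard proof of this fact.

The ingredients of our argument are thus not new. Quantizing and then solving a finite problem is the strategy of Altabaa and Lafferty. The passage to latent variables, the finite cover, and the one-point image encoder all appear in the proof of Uesaka et al. Our proof differs in which input is rounded. They round the input that determines the *coefficients* of the kernel expansion, so the expansion must still be accurate on a whole compact set. We round the input at which the expansion is *evaluated*, so interpolation suffices.

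## 3 Problem setup

In this section, we fix notation for the setting of Uesaka et al. (2025). We write $[M]=\{1,\dots,M\}$.

### 3.1 Optimal similarity and weighted point sets

Let an image $X\in\mathcal X$ and a text $Y\in\mathcal Y$ have joint density $p(x,y)$ and marginals $p(x)$ and $p(y)$. The target similarity is

$$
\mathrm{PMI}(x,y)=\ln\frac{p(x,y)}{p(x)p(y)}.
$$

A weighted point set is a finite family of pairs $(w_i,v_i)\in\mathbb R\times\mathbb R^d$. Given a kernel $k$, two such families have similarity

$$
g\bigl(\{(w_i,v_i)\}_i,\{(w'_j,v'_j)\}_j\bigr)=\sum_{i,j}w_iw'_j\,k(v_i,v'_j). \tag{1}
$$

### 3.2 Downstream classification

Let $P(c\mid x)$ be the conditional law of a label $c\in[K]$. The risk of a classifier $h:\mathcal X\to\mathbb R^K$ is

$$
\mathcal L_{\sup}(h)=\mathbb E_{p(x,c)}\bigl[-\ln\operatorname{softmax}(h(x))_c\bigr].
$$

It is minimized by $h^*(x)_c=\ln P(c\mid x)$.

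Fix disjoint sets of texts $\mathcal Y_1,\dots,\mathcal Y_K$ of positive probability. To a score $s(x,y)$ for which the following expectations are finite, we associate the classifier

$$
\bar h^s(x)_c=\mathbb E_{p(y\mid\mathcal Y_c)}[s(x,y)]+\ln P(\mathcal Y_c).
$$

If $s$ is an inner product of image and text features, then $\bar h^s$ is a linear classifier on the image features. The suitability of the sets $\mathcal Y_c$ is described by

$$
q(c\mid x)=\frac{P(\mathcal Y_c\mid x)}{\sum_iP(\mathcal Y_i\mid x)},
\qquad
D_c(x)=\mathrm{KL}\bigl(p(\cdot\mid\mathcal Y_c)\,\|\,p(\cdot\mid x,\mathcal Y_c)\bigr).
$$

## 4 Excess risk of a similarity close to the PMI

In this section, we recall the downstream guarantee that motivates uniform approximation. The following statement combines Theorems 4.2 and 4.4 of Uesaka et al. (2025).

**Theorem 4.1.** Let $\Gamma\in\mathbb R$ and $\Delta\ge0$. Suppose that $|s(x,y)-\mathrm{PMI}(x,y)-\Gamma|\le\Delta$ for all $x\in\operatorname{supp}p(x)$ and $y\in\operatorname{supp}p(y)\cap\bigcup_c\mathcal Y_c$. Then

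$$
\mathcal L_{\sup}(\bar h^s)-\mathcal L_{\sup}(h^*)
\le \mathbb E_{p(x)}\bigl[\mathrm{KL}\bigl(P(\cdot\mid x)\,\|\,q(\cdot\mid x)\bigr)\bigr]
+\mathbb E_{p(x,c)}[D_c(x)]+2\Delta. \tag{2}
$$

The proof is given in Appendix A.

**Remark.** The case $\Delta=0$ is their Theorem 4.2. If the two divergences are bounded by $\epsilon_1$ and $\epsilon_2$, the best linear classifier has excess risk at most $\epsilon_1+\epsilon_2+2\Delta$, which is their Theorem 4.4. We use their formula for the ideal logits, but bound the softmax directly. This removes the separate perturbation lemma and its appeal to the mean value theorem.

## 5 Universality by rounding and interpolation

Theorem 4.1 leaves the question of how small $\Delta$ can be. In this section, we state the main theorem, compare its two proofs, and give a consequence of the new one.

### 5.1 The universality theorem

The hypotheses are those of Uesaka et al. (2025, Assumption C.2 and Definition C.5).

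**Assumption (latent variables).** There are random vectors $\tilde X,\tilde Y\in\mathbb R^d$, $Z\in\mathbb R^{d_{\mathcal X}}$ and $Z'\in\mathbb R^{d_{\mathcal Y}}$ with the following properties.

- **(a)** The pair $(\tilde X,\tilde Y)$ and the vectors $Z$ and $Z'$ are mutually independent.
- **(b)** $X=h_{\mathcal X}(\tilde X,Z)$ and $Y=h_{\mathcal Y}(\tilde Y,Z')$ for continuous bijections $h_{\mathcal X}:\mathbb R^{d+d_{\mathcal X}}\to\mathcal X$ and $h_{\mathcal Y}:\mathbb R^{d+d_{\mathcal Y}}\to\mathcal Y$.
- **(c)** The law of $(\tilde X,\tilde Y)$ has compact support.
- **(d)** The PMI of $(\tilde X,\tilde Y)$, denoted by $F$, is $L$-Lipschitz on $A\times B$, where $A=\operatorname{supp}p_{\tilde X}$ and $B=\operatorname{supp}p_{\tilde Y}$.

**Definition.** Let $C_0(\mathbb R^d)$ be the space of continuous functions vanishing at infinity. A bounded positive semidefinite kernel $k$ is *$c_0$-universal* if every $k(\cdot,v)$ lies in $C_0(\mathbb R^d)$ and its reproducing kernel Hilbert space $\mathcal H$ is uniformly dense in $C_0(\mathbb R^d)$.

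**Theorem 5.1 (Uesaka et al., 2025).** Suppose that (a)–(d) hold, and let $g$ be given by Eq. (1) for a $c_0$-universal kernel $k$ on $\mathbb R^d$. For every $\epsilon>0$, there are positive integers $M^{(\mathcal X)},M^{(\mathcal Y)}$ and maps $f_{\mathcal X},f_{\mathcal Y}$ from $\mathcal X,\mathcal Y$ to weighted point sets of these respective sizes such that

$$
\sup_{x\in\operatorname{supp}p(x),\;y\in\operatorname{supp}p(y)}
\bigl|g(f_{\mathcal X}(x),f_{\mathcal Y}(y))-\mathrm{PMI}(x,y)\bigr|<\epsilon. \tag{3}
$$

The proof is given in Appendix B.1.

**Remark.** Both proofs pass to the latent variables and use a finite cover. The table lists the remaining steps.

| Step | Original proof | This proof |
|---|---|---|
| Extend slices of $F$ to elements of $C_0(\mathbb R^d)$ | needed (implicit) | not needed |
| Approximate each extension by an element of $\mathcal H$ | needed | not needed |
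| Approximate that element by a finite kernel sum | their Proposition C.3 | not needed |
| Convert the Hilbert norm error to a uniform error | their Lemma C.4 | not needed |
| Pad the sums to one length and combine the errors | needed | not needed |
| Check that one Gram matrix is invertible | not needed | needed |

### 5.2 Number and location of the points

The proof uses the kernel only through one invertible matrix. Consequently, neither the choice of kernel nor the location of the points affects the error.

**Corollary 5.2.** Suppose that (a)–(d) hold with $L>0$ and that $A$ lies in a ball of radius $R$. Let $m\ge1$, let $\tilde k$ be $c_0$-universal on $\mathbb R^m$, and let

$$
k(u,v)=\alpha_1u^\top v+\alpha_2\tilde k(u,v),\qquad \alpha_1\ge0,\quad\alpha_2>0.
$$

Then, for every $\epsilon>0$, Eq. (3) can be achieved with points in $\mathbb R^m$ and

$$
M^{(\mathcal X)}=1,\qquad M^{(\mathcal Y)}\le(1+4RL/\epsilon)^d.
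$$

If $m\ge2$, all points may be taken on the unit sphere.

The proof is given in Appendix B.2.

**Remark.** The experiments of Uesaka et al. use unit vectors and kernels of this form. For $\alpha_1>0$ the kernel is unbounded on $\mathbb R^m$, so it falls outside the statement of Theorem 5.1. The corollary also shows that the dimension $m$ of the points may be smaller than the latent dimension $d$. Like the original theorem, it places no restriction on the size of the weights or on the continuity of the encoders.

## 6 Conclusion

We proved the universality of weighted point set embeddings with a finite net and one linear system. Once the image encoder takes finitely many values, the text encoder only has to interpolate. This gives explicit encoders with $O(\epsilon^{-d})$ points for every $c_0$-universal kernel. We also obtained the downstream guarantees from one lower bound on the softmax.

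## A Proof of the statement in Section 4

*Proof of Theorem 4.1.* Adding a constant to all logits does not change the softmax, so we may take $\Gamma=0$. For $y\in\mathcal Y_c$,

$$
\mathrm{PMI}(x,y)+\ln P(\mathcal Y_c)=\ln P(\mathcal Y_c\mid x)-\ln\frac{p(y\mid\mathcal Y_c)}{p(y\mid x,\mathcal Y_c)}.
$$

Averaging over $p(y\mid\mathcal Y_c)$ shows that $\bar h^s(x)_c$ is within $\Delta$ of $\ln P(\mathcal Y_c\mid x)-D_c(x)$. Since every $D_i(x)\ge0$,

$$
\operatorname{softmax}(\bar h^s(x))_c
\ge\frac{e^{-\Delta-D_c(x)}P(\mathcal Y_c\mid x)}{e^{\Delta}\sum_iP(\mathcal Y_i\mid x)}
=e^{-2\Delta-D_c(x)}q(c\mid x).
$$

The excess risk equals $\mathbb E_{p(x,c)}\ln\bigl[P(c\mid x)/\operatorname{softmax}(\bar h^s(x))_c\bigr]$. Substituting the lower bound gives Eq. (2). ∎

## B Proofs of statements in Section 5

### B.1 Proof of Theorem 5.1

*Proof.* By (b), inputs can be written uniquely as $x=h_{\mathcal X}(\tilde x,z)$ and $y=h_{\mathcal Y}(\tilde y,z')$. For inputs in the supports, we have $(\tilde x,\tilde y)\in A\times B$, and (a) gives

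$$
\mathrm{PMI}(x,y)=\ln\frac{p(\tilde x,\tilde y)\,p(z)\,p(z')}{p(\tilde x)\,p(z)\;p(\tilde y)\,p(z')}=F(\tilde x,\tilde y). \tag{4}
$$

Choose $\delta>0$ with $L\delta<\epsilon$. By (c), $A$ is compact, so there are distinct $a_1,\dots,a_M\in A$ such that every point of $A$ is within $\delta$ of one of them. Let $i(x)$ be the smallest index of an $a_i$ nearest to $\tilde x$.

The matrix $G=(k(a_i,a_j))_{i,j\in[M]}$ is invertible. Indeed, if $Gc=0$, then $u=\sum_jc_jk(\cdot,a_j)$ satisfies $\|u\|_{\mathcal H}^2=c^\top Gc=0$. Hence $\sum_jc_j\varphi(a_j)=\langle\varphi,u\rangle_{\mathcal H}=0$ for all $\varphi\in\mathcal H$, and by uniform density this finite sum vanishes for all $\varphi\in C_0(\mathbb R^d)$. A bump function equal to $1$ at $a_i$ and $0$ at the other $a_j$ gives $c_i=0$.

Define the encoders on the supports by

$$
f_{\mathcal X}(x)=\{(1,a_{i(x)})\},\qquad
f_{\mathcal Y}(y)=\{(w_j(y),a_j)\}_{j\in[M]},\qquad
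w(y)=G^{-1}\bigl(F(a_i,\tilde y)\bigr)_{i\in[M]},
$$

and arbitrarily elsewhere. Then

$$
g(f_{\mathcal X}(x),f_{\mathcal Y}(y))=(Gw(y))_{i(x)}=F(a_{i(x)},\tilde y). \tag{5}
$$

By (d) and Eq. (4), this differs from $\mathrm{PMI}(x,y)$ by at most $L\delta<\epsilon$, uniformly in $x$ and $y$. ∎

**Remark (conventions).** A supremum of a density ratio presupposes a choice of densities. We use the same choice as the original proof: the latent densities are transported by $h_{\mathcal X}$ and $h_{\mathcal Y}$, and any change-of-variables factors cancel in Eq. (4). The inclusion $(\tilde x,\tilde y)\in A\times B$ holds wherever $p(x)p(y)>0$. It extends to the closed supports when the inverse maps are continuous, as the original proof takes them to be.

Continuity of the inverses is not essential. If the PMI is instead defined on the closed supports by continuous extension, pick $x_i$ in the support with $\tilde x_i=a_i$. The finitely many closed sets $\{x:\sup_y|\mathrm{PMI}(x,y)-\mathrm{PMI}(x_i,y)|\le L\delta\}$ cover a dense subset of the support, and hence all of it. Use these sets to define $i(x)$, and replace $F(a_i,\tilde y)$ by $\mathrm{PMI}(x_i,y)$.

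### B.2 Proof of Corollary 5.2

*Proof.* Take $\delta=\epsilon/(2L)$, and let $a_1,\dots,a_M$ be a maximal subset of $A$ with pairwise distances greater than $\delta$. By maximality, every point of $A$ is within $\delta$ of some $a_i$. The balls of radius $\delta/2$ around the $a_i$ are disjoint and lie in a ball of radius $R+\delta/2$. The usual volume comparison gives $M\le(1+2R/\delta)^d=(1+4RL/\epsilon)^d$.

Choose any distinct $v_1,\dots,v_M\in\mathbb R^m$, on the unit sphere if $m\ge2$. The matrix $(\tilde k(v_i,v_j))$ is positive semidefinite and, by the argument in Appendix B.1, invertible. It is therefore positive definite. Since $(v_i^\top v_j)$ is positive semidefinite, $G=(k(v_i,v_j))$ is positive definite as well.

Define $i(x)$ and $w(y)$ as before, using this $G$, and put $f_{\mathcal X}(x)=\{(1,v_{i(x)})\}$ and $f_{\mathcal Y}(y)=\{(w_j(y),v_j)\}_{j\in[M]}$. Eq. (5) still holds, so the error is at most $L\delta=\epsilon/2$. ∎
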